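# Steering opinion dynamics when social ties are mutual

Claude

*Autonomous unpublished manuscript*

## Abstract

Nugent, Gomes and Wolfram steer a population to a chosen consensus by controlling the edge weights of its social network. Their construction relies on one-way edges. We ask which targets survive when every tie must be mutual.

If the interaction function is constant over the initial spread of opinions, the targets attainable by sufficiently fast controls form an interval. Its upper end is the average of the ranked opinions with Poisson weights $1,1,1/2!,1/3!,\dots$, plus a small correction. The correction, which we bound but do not evaluate in closed form, involves only the four highest opinions and vanishes when the top two agree. In this setting the least influence that one of $N$ individuals can have is, as an infimum, exactly $1/\lfloor e(N-1)!\rfloor$, and for $N\ge5$ nobody's influence can exceed $2/5$. For general interaction functions we show that, if opinions are closely spaced, only targets near the extremes can be lost.

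**On an undirected network nobody can persuade without also being persuaded. A controller's remaining lever is that well-connected individuals respond less to any one tie. We find how far this lever can move the consensus when interactions are linear and rewiring is fast, and show that the same mechanism operates under bounded confidence.**

## 1 Introduction

In the models descending from DeGroot [1] and Hegselmann and Krause [2], individuals move towards an average of the opinions they hear. The outcome can therefore be changed by changing who hears whom. Piccoli and Pouradier Duteil [3] control the mass of each individual, Nugent, Gomes and Wolfram [4] control each edge weight, and Miller and Su [5] study optimal control of a directed interaction kernel. For smoothed bounded confidence interactions, Theorem 3.1 of [4] states that sufficiently fast controls achieve every target strictly inside the initial range, provided neighbouring opinions can interact. The proof holds two individuals almost still while the others are made to listen to them.

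Many ties, such as friendships, cannot be made one-way. On a fixed, connected, undirected network with linear interactions, the consensus is the degree-weighted mean, so everyone's influence is at least $1/N^2$. Changing networks behave very differently. Avin, Koucký and Lotker [6] showed that moving the centre of a star can bias a random walk exponentially, and Olshevsky and Tsitsiklis [7] analyse a related example for consensus times.

The closest limitation on this effect is due to Hendrickx and Tsitsiklis [8]. They show that if opposite interaction rates differ by a factor of at most $K$, then the sum of the ranked opinions with geometric weights $K^{-m}$ is monotone. With $K=N$, this confines an individual's influence to between roughly $N^{1-N}$ and $1-1/N$. Discrete-time lower bounds of the same geometric form were proved by Chazelle [9] and by Touri and Nedić [10]. More recently, Nagy, Buşoniu and Morărescu [11] bounded the consensus value on a fixed graph with uncertain gains, under a hypothesis on the trajectory. These results do not identify the attainable values in the model of [4], where an individual gains inertia only through ties that themselves transmit opinions.

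We show that, for linear interactions, this constraint replaces geometric weights by Poisson weights. The sharp lower bound on influence exceeds $N^{1-N}$ by a factor $e^{N+o(N)}$. As $N\to\infty$, the greatest influence of one individual tends to a constant between $0.394$ and $0.399$. That of a pair tends to $2/e$, and that of a triple to $5/(2e)$.

Section 2 sets out the model. Section 3.1 reduces the linear control problem to the study of one convex function, Section 3.2 evaluates this function up to the correction described above, and Section 3.3 treats general interaction functions. Section 4 lists what remains open. Two elementary calculations are given in the Appendix.

## 2 Model Formulation

Consider $N$ individuals with opinions $x_i(t)\in\mathbb R$. Edge weights satisfy $w_{ij}(t)\in[0,1]$ and $w_{ii}=1$, and degrees are $k_i=\sum_j w_{ij}$. Following [4], we study

$$
\frac{dx_i}{dt}=\frac1{k_i}\sum_{j=1}^N w_{ij}\,\phi(|x_j-x_i|)\,(x_j-x_i),\tag{1a}
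$$

$$
\frac{dw_{ij}}{dt}=\mathcal S\,u_{ij}^2\Big(\frac{1+u_{ij}}2-w_{ij}\Big),\qquad i\ne j.\tag{1b}
$$

The controls $u_{ij}(t)\in[-1,1]$ are measurable. Equation (1b) is the choice made in the instantaneous and optimal control problems of [4], in which one speed $\mathcal S>0$ governs both the creation and the removal of edges.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,1]$ is Lipschitz with constant $L_\phi$, and $\phi(0)>0$. Its smallest root is denoted $r^*$, with $r^*=\infty$ if it has none.

**Assumption 2.** Ties are mutual: $w_{ij}(0)=w_{ji}(0)$ and $u_{ij}=u_{ji}$.

Both assumptions hold throughout. Thus $w(t)$ stays in the set $\mathcal W_N$ of symmetric matrices with entries in $[0,1]$ and unit diagonal. We call $x$ *sorted* if $x_1\ge\dots\ge x_N$, and write $D(x)=\max_i x_i-\min_i x_i$. The vector of ones is $\mathbf 1$ and the coordinate vectors are $e_i$.

We use three standard facts about (1a). The largest opinion never increases and the smallest never decreases. By Grönwall's inequality, $x(T)$ depends continuously on $x(0)$ and on $w\in L^1(0,T)$. Finally, if $D<r^*$ and all weights are at least $1/2$, the tie between the two extreme individuals gives

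$$
\frac{dD}{dt}\le-\frac{\phi_0}{N}D,\qquad \phi_0=\min_{[0,D]}\phi>0,\tag{2}
$$

so consensus is approached exponentially fast.

**Definition 2.1.** A target $x^*$ is *attainable* from $x(0)$ if, for every $w(0)\in\mathcal W_N$ and all sufficiently large $\mathcal S$, some control gives $x(t)\to x^*\mathbf 1$.

It is convenient to plan first with weights that can jump.

**Definition 2.2.** A *schedule* is a piecewise constant map $[0,T]\to\mathcal W_N$. We write $x\rightsquigarrow y$ if solutions of (1a) from $x$, driven by schedules, can end arbitrarily close to $y$.

The set $\{y:x\rightsquigarrow y\}$ is closed, and the relation is transitive by continuous dependence. A schedule for a subgroup can be run while everyone else is isolated, and hence stationary.

**Definition 2.3.** Let $Z_n=\sum_{m=0}^{n-1}1/m!$. For sorted $x$, the upper and lower *Poisson means* are

$$
P^+(x)=\frac1{Z_N}\sum_{m=1}^N\frac{x_m}{(m-1)!},\qquad
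P^-(x)=\frac1{Z_N}\sum_{m=1}^N\frac{x_{N+1-m}}{(m-1)!}.
$$

For other $x$ they are defined by sorting first.

## 3 Model Analysis

### 3.1 Controllability

The first result turns approximate plans into exact controls of finite speed.

**Proposition 3.1.** *Suppose that $x(0)\rightsquigarrow y$ with $D(y)<r^*$, and that $y\rightsquigarrow c^-\mathbf 1$ and $y\rightsquigarrow c^+\mathbf 1$. Then every $x^*\in(c^-,c^+)$ is attainable from $x(0)$ using controls in $\{-1,0,1\}$. Moreover $x(0)\rightsquigarrow x^*\mathbf 1$.*

*Proof.* We build controls that miss the target on either side and then, as in [4], apply the intermediate value theorem to a switching time.

**Step 1:** Choose schedules $\omega^+$ and $\omega^-$, of lengths $T^\pm$, that take $y$ to states with all opinions strictly above and strictly below $x^*$ respectively. They do the same from all states near $y$. Choose a schedule $\omega^0$ taking $x(0)$ to such a state with diameter less than $r^*$.

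To track a schedule on a piece starting at time $t_0$, set $u_{ij}=\pm1$ until $w_{ij}$ reaches the scheduled value, and $u_{ij}=0$ if and when it does. By (1b) the error is at most $e^{-\mathcal S(t-t_0)}$, so the total $L^1$ error is $O(1/\mathcal S)$. For all large $\mathcal S$, tracking $\omega^0$ followed by $\omega^\pm$ therefore preserves the strict inequalities above.

**Step 2:** For $\sigma\in[-T^-,T^+]$, track $\omega^0$, then track $\omega^{\operatorname{sign}\sigma}$ for time $|\sigma|$, and then set all controls to $1$. After a further time $1/\mathcal S$ all weights exceed $1/2$. By (2), opinions converge to a consensus $G(\sigma)$, uniformly in $\sigma$.

The control depends continuously on $\sigma$ in $L^1$, so $x(t)$ is continuous in $\sigma$ for each $t$. Hence $G$ is continuous. Since $G(-T^-)<x^*<G(T^+)$, it takes the value $x^*$. Approximating the resulting $w(t)$ by step functions on long intervals gives the last claim. ∎

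When $\phi\equiv1$, equation (1a) becomes the *linear system*

$$
\frac{dx}{dt}=A(w)x,\qquad (A(w)x)_i=\frac1{k_i}\sum_j w_{ij}x_j-x_i .
$$

Let $\mathcal K_N$ be the closed convex hull of the vectors $\frac1N\Phi^{\mathsf T}\mathbf 1$, where $\Phi$ ranges over finite products of matrices $e^{tA(w)}$ with $t\ge0$ and $w\in\mathcal W_N$. This is a permutation-invariant set of probability vectors. Define

$$
U_N(x)=\max_{q\in\mathcal K_N}q\cdot x .
$$

Thus $U_N(x)$ is the supremum of the mean opinion over all schedules started from $x$. The construction is the usual one for extremal norms [12]. By definition $U_N(\Phi x)\le U_N(x)$. The complete network produces consensus at the current mean, so in the linear system

$$
x\rightsquigarrow U_N(x)\mathbf 1,\qquad\text{and}\qquad x\rightsquigarrow c\mathbf 1\ \text{ implies }\ c\le U_N(x).\tag{3}
$$

**Lemma 3.1.** *Let $Q\subset\mathbb R^N$ be compact and $F(x)=\max_{q\in Q}q\cdot x$.*

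*(a) Along a Lipschitz curve $x(t)$, for almost every $t$, every maximiser $q$ at $x(t)$ satisfies $\frac d{dt}F(x(t))=q\cdot\dot x(t)$.*

*(b) If $Q=\mathcal K_N$, every maximiser $q$ at $x$ satisfies $q\cdot A(w)x\le0$ for all $w\in\mathcal W_N$.*

*(c) Suppose $Q$ is permutation-invariant and its vectors have coordinate sum $Z>0$. If for all $x$ and $w$ some maximiser satisfies $q\cdot A(w)x\le0$, then $ZU_N\le F$.*

*Proof.* For (a), take a time $t$ at which both derivatives exist, and note that $s\mapsto F(x(s))-q\cdot x(s)$ has a minimum there. For (b), differentiate $q\cdot e^{tA(w)}x\le U_N(e^{tA(w)}x)\le q\cdot x$ at $t=0$. For (c), part (a) shows that $F$ does not increase under any schedule of the linear system. Averaging over permutations shows that $F(x)$ is at least $Z$ times the mean of $x$. ∎

**Theorem 3.1.** *Suppose $\phi$ is constant on $[0,D(x(0))]$. For any speed, initial network and control, any consensus lies in*

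$$
\big[-U_N(-x(0)),\ U_N(x(0))\big].
$$

*Every interior point of this interval is attainable.*

*Proof.* The dynamics are linear after rescaling time. By Lemma 3.1(a) and (b), $U_N(x(t))$ and $U_N(-x(t))$ are non-increasing, which gives the first claim. The second follows from (3), its mirror image and Proposition 3.1. ∎

### 3.2 The extreme targets

To estimate $U_N$ from below we need a good strategy. Suppose $n$ individuals agree and wish to win over one more. They attach themselves to a spokesperson, who makes brief, weak contact with the outsider and concedes only about $1/n$ of what the outsider concedes. The group then wins back its spokesperson by the same method. This recursion produces the factorials.

**Lemma 3.2.** *For any $\phi$, any $n\ge1$ and $0\le y-z<r^*$, we have $(y\mathbf 1_n,z)\rightsquigarrow c\mathbf 1_{n+1}$ for some*

$$
c\ge\frac{Z_n\,y+z/n!}{Z_{n+1}}.
$$

*Proof.* We analyse one round of the strategy, iterate it, and then solve the recursion. Put $\mu_n=-U_n(-e_n)\in[0,1]$. Fix $\nu$ with $\mu_n/(n+\mu_n)<\nu<1$, and choose $v,\varepsilon\in(0,1)$ so small that

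$$
\frac{\nu}{1+v}>\frac{(1-\nu)(\mu_n+\varepsilon)}{n+v}.\tag{4}
$$

**Step 1:** Suppose $y>z$, and let $\eta=v\,\phi(y-z)(y-z)>0$. For a short time $\tau$ use only the ties $w_{in}=1$ for $i<n$ and $w_{n,n+1}=v$. Up to errors $O(\tau^2)$, the new opinions are

$$
x_i=y\quad(i<n),\qquad x_n=y-\frac{\eta\tau}{n+v},\qquad x_{n+1}=z+\frac{\eta\tau}{1+v}.
$$

By (3), some schedule of the linear system on $n$ individuals takes $-e_n$ to a state with all entries at least $-\mu_n-\varepsilon$. Run this fixed schedule on the first $n$ individuals, with durations divided by $\phi(0)$. Their diameter is $O(\tau)$ and $\phi$ is Lipschitz, so their velocity is $\phi(0)A(w)x+O(\tau^2)$. The linear prediction is therefore correct up to $O(\tau^2)$.

Now join these $n$ individuals by a complete network. By (2) we obtain $(y\mathbf 1_n,z)\rightsquigarrow(y'\mathbf 1_n,z')$, where

$$
y\ge y'\ge y-\frac{(\mu_n+\varepsilon)\eta\tau}{n+v}-O(\tau^2),\qquad z'=z+\frac{\eta\tau}{1+v}+O(\tau^2).
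$$

For small $\tau$ we have $z<z'<y'$ and, by (4),

$$
(1-\nu)y'+\nu z'\ge(1-\nu)y+\nu z.\tag{5}
$$

**Step 2:** Consider all pairs $z\le z'\le y'\le y$ that satisfy (5) and $(y\mathbf 1_n,z)\rightsquigarrow(y'\mathbf 1_n,z')$. They form a non-empty compact set. A pair minimising $y'-z'$ must have $y'=z'$, since otherwise Step 1 would improve it. Letting $\nu$ decrease and using closedness, we obtain $(y\mathbf 1_n,z)\rightsquigarrow c\mathbf 1_{n+1}$ with

$$
c\ge y-\frac{\mu_n}{n+\mu_n}(y-z).\tag{6}
$$

**Step 3:** Taking $\phi\equiv1$, $y=0$ and $z=-1$ in (6), and using (3), gives $\mu_{n+1}\le\mu_n/(n+\mu_n)$. The numbers $1/((n-1)!\,Z_n)$ satisfy this recursion with equality and start at $\mu_1=1$. As $\mu/(n+\mu)$ increases with $\mu$, induction gives $\mu_n/(n+\mu_n)\le1/(n!\,Z_{n+1})$. Substituting in (6) proves the claim. ∎

For sorted $x$, define the correction $\Psi_N$ by

$$
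U_N(x)=\frac1{Z_N}\left(\sum_{m=1}^N\frac{x_m}{(m-1)!}+\Psi_N(x)\right).
$$

Our main result says that the spokesperson strategy is optimal from the fifth individual onwards, and nearly optimal before that.

**Theorem 3.2.** *Let $N\ge2$ and let $x\in\mathbb R^N$ be sorted.*

*(a) $0\le\Psi_N(x)\le(x_1-x_2)/12$.*

*(b) If $N\ge4$, then $\Psi_N(x)=\Psi_4(x_1,x_2,x_3,x_4)$.*

*(c) If $N\ge3$, then $U_N(x)=P^+(x)$ if and only if $x_1=x_2$.*

*Proof.* Step 1 shows that adding an individual at the bottom cannot decrease $\Psi$. Steps 2 and 3 show that, beyond four individuals, it cannot increase $\Psi$ either. Step 4 treats equality. For sorted $x\in\mathbb R^{n+1}$ write $x'=(x_1,\dots,x_n)$, and let $g(v)=v/(1+v)$.

**Step 1:** In the linear system, bring the first $n$ individuals to $U_n(x')$ by (3), and then apply Lemma 3.2. This gives

$$
Z_{n+1}U_{n+1}(x)\ge Z_nU_n(x')+\frac{x_{n+1}}{n!},\tag{7}
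$$

that is, $\Psi_{n+1}(x)\ge\Psi_n(x')$. Since $\Psi_1=0$, the lower bound in (a) follows. Lemma A.1 gives the upper bound for $N=4$, and hence for $N=2,3$.

For (a) and (b) it now suffices to assume (a) for some $n\ge4$ and prove the reverse of (7).

**Step 2:** Let $\pi\in Z_n\mathcal K_n$ be sorted and put $\rho=n!\,\pi$. We claim that

$$
\rho_i\ge M_i:=\max\{(n-i+1)^2,\ n^2/i\},\qquad 1\le i\le n.\tag{8}
$$

Applying (a) to $e_1+\dots+e_m$ gives $\pi_1\le13/12$, and $\pi_1+\dots+\pi_m\le Z_m$ for $m\ge2$. The entries of $\pi$ sum to $Z_n$. Taking $m=n-1$ and $m=n-2$ therefore gives $\rho_n\ge n=M_n$ and $\rho_{n-1}+\rho_n\ge n^2$. In particular $\rho_{n-1}\ge n^2/2\ge M_{n-1}$.

If $n\ge5$, taking $m=n-3$ gives

$$
3\rho_{n-2}\ge n^2+n(n-1)(n-2)\ge3n^2,
$$

so $\rho_i\ge n^2\ge M_i$ for $i\le n-2$. If $n=4$, the entries of $\rho$ sum to $64$ and $\rho_1\le26$. Hence $\rho_1\ge16=M_1$ and $\rho_2\ge38/3>9=M_2$. This proves (8).

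**Step 3:** We apply Lemma 3.1(c) to the set $Q$ of all permutations of vectors $(\pi,1/n!)$ with $\pi\in Z_n\mathcal K_n$. We may assume that $x$ is sorted and, after a translation, that $x_{n+1}=0$. By (8), $1/n!$ is the smallest entry of each vector in $Q$. By rearrangement, there is a maximiser $q=(\pi,1/n!)$ with $\pi$ sorted and $\pi\cdot x'=Z_nU_n(x')$. In particular, $F(x)$ is the right-hand side of (7).

Given $w\in\mathcal W_{n+1}$, let $w'$ be its restriction to the first $n$ individuals, with degrees $k_i'$. For $i\le n$ put

$$
v_i=w_{i,n+1},\qquad \bar x_i=\frac1{k_i'}\sum_{j\le n}w_{ij}x_j,\qquad h_i=\sum_{j\le i}w_{ij}\in[1,i].
$$

Then $\bar x_i\ge h_ix_i/k_i'$ and $k_i'\le h_i+n-i$. The convex function $(h+n-i)^2/h$ has maximum $M_i$ on $[1,i]$, so $\bar x_i/k_i'\ge x_i/M_i$. Using $k_i'+v_i\le k_i'(1+v_i)$, we find

$$
(A(w)x)_i=(A(w')x')_i-\frac{v_i\bar x_i}{k_i'+v_i}\le(A(w')x')_i-\frac{g(v_i)x_i}{M_i}.
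$$

Also $(A(w)x)_{n+1}\le\sum_{i\le n}g(v_i)x_i$. Therefore

$$
q\cdot A(w)x\le\pi\cdot A(w')x'+\sum_{i\le n}g(v_i)\,x_i\Big(\frac1{n!}-\frac{\pi_i}{M_i}\Big)\le0,
$$

by Lemma 3.1(b) and (8). Lemma 3.1(c) now gives the reverse of (7).

**Step 4:** By (a) and Step 1, it remains to show that $\Psi_3(x)>0$ when $x_1>x_2$. Let $p=(1,1,\frac12)$ and take $w_{12}=1$, $w_{13}=v$, $w_{23}=0$. Then

$$
p\cdot A(w)x=\frac{v\,\big[(x_1-x_2)-v(x_2-x_3)\big]}{2(1+v)(2+v)},
$$

which is positive for small $v$. By (a) and rearrangement, $Z_3U_3(y)\ge p\cdot y$ for all $y$. So for small $t>0$,

$$
Z_3U_3(x)\ge Z_3U_3(e^{tA(w)}x)\ge p\cdot e^{tA(w)}x>p\cdot x.\qquad∎
$$

The influence of a group can be measured by the consensus reached when its members start at $1$ and everyone else starts at $0$.

**Corollary 3.1.** *Let $\phi\equiv1$ and $N\ge3$, and let $m$ individuals start at $1$ and the rest at $0$.*

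*(a) For $2\le m<N$, the supremum of attainable targets is $Z_m/Z_N$.*

*(b) For $m=1$, the infimum is $1/\lfloor e(N-1)!\rfloor$.*

*(c) For $m=1$ and $N\ge4$, the supremum is $(1+\psi)/Z_N$, where $\psi=\Psi_4(e_1)\in(\frac1{14},\frac1{12}]$ does not depend on $N$. It is at most $2/5$ for $N\ge5$.*

*Proof.* Part (a) follows from Theorems 3.1 and 3.2. Exchanging the two opinions shows that the infimum in (b) is $1-Z_{N-1}/Z_N=1/((N-1)!\,Z_N)$, and $(N-1)!\,Z_N=\lfloor e(N-1)!\rfloor$. Part (c) follows from the same theorems, Lemma A.2 and $Z_5=65/24$. ∎

**Remark 3.1.** The number four in Theorem 3.2(b) cannot be reduced, since $\Psi_3(e_1)<\Psi_4(e_1)$ by Lemma A.2.

**Remark 3.2.** The vectors $\frac1N\Phi^{\mathsf T}\mathbf 1$ are the laws of a continuous-time random walk with generator $A(w(t))$, started from the uniform distribution. However the undirected network is scheduled, this walk occupies each vertex at each time with probability at least $1/\lfloor e(N-1)!\rfloor$. The constant is best possible.

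### 3.3 General interaction functions

Lemma 3.2 does not require linearity, so the same strategy works under bounded confidence.

**Theorem 3.3.** *Let $x=x(0)$ be sorted, with diameter $D$ and largest gap $\Delta=\max_i(x_i-x_{i+1})$.*

*(a) If $D<r^*$, every target in $(P^-(x),P^+(x))$ is attainable.*

*(b) If $D<r^*$, no consensus exceeds $U_N(x)+(2N)^NL_\phi D^2/\phi_0$, where $\phi_0=\min_{[0,D]}\phi$.*

*(c) If $6\Delta<r^*$, then whatever the value of $D$, every target in $(x_N+3\Delta,\ x_1-3\Delta)$ is attainable.*

*Proof.* **(a)** Add individuals one at a time from the top, using Lemma 3.2. This gives $x\rightsquigarrow c^+\mathbf 1$ with $c^+\ge P^+(x)$. By symmetry, $x\rightsquigarrow c^-\mathbf 1$ with $c^-\le P^-(x)$. Proposition 3.1 gives the claim, and also shows that

$$
x\rightsquigarrow P^\pm(x)\mathbf 1\quad\text{whenever }D(x)<r^*.\tag{9}
$$

**(b)** We bound the total amount of interaction with a ranked sum of the kind used in [8]. Let $\beta_m=(2N)^{N-m}$, and let $V$ be the sum of the opinions, in decreasing order, with weights $\beta_m$. Put $a(t)=\sum_{i<j}w_{ij}|x_i(t)-x_j(t)|$. Labelling individuals by their current rank, Lemma 3.1(a) gives, almost everywhere,

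$$
\frac{dV}{dt}=\sum_{i<j}w_{ij}\,\phi(x_i-x_j)(x_i-x_j)\Big(\frac{\beta_j}{k_j}-\frac{\beta_i}{k_i}\Big)\le-\phi_0\,a(t).
$$

Hence $\int_0^\infty a\,dt\le(2N)^ND/\phi_0$. Each component of $\dot x-\phi(0)A(w)x$ is at most $L_\phi D\,a(t)$ in size. Lemma 3.1(a) and (b) then give $\frac d{dt}U_N(x(t))\le L_\phi D\,a(t)$, and we integrate.

**(c)** We gather the population from both ends and then apply Proposition 3.1. Fix a target $x^*$ in the stated interval. Set $y_1=x_1$ and

$$
y_{n+1}=P^-(y_n\mathbf 1_n,x_{n+1})=y_n-\frac{y_n-x_{n+1}}{Z_{n+1}}.
$$

We claim that $0\le y_n-x_n\le(Z_n-1)\Delta$. If this holds for $n$, then $0\le y_n-x_{n+1}\le Z_n\Delta<r^*$. It follows that $y_n-y_{n+1}\le\Delta$ and $0\le y_{n+1}-x_{n+1}\le(Z_{n+1}-1)\Delta$, proving the claim. By (9), the top $n$ individuals can therefore be gathered at $y_n$, in the sense of $\rightsquigarrow$, while the others stay fixed.

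Stop at the first $n$ with $y_n\le x^*+3\Delta$. It exists because $y_N<x_N+2\Delta$. Then $n\ge2$ and $y_n>x^*+2\Delta$, so $x_n>x^*$. Thus only individuals starting above $x^*$ have been used. In the same way, gather at least two individuals from the bottom at a point of $[x^*-3\Delta,\ x^*-2\Delta)$.

Everyone else lies between these two groups, so the resulting state $\tilde x$ has diameter at most $6\Delta<r^*$. The top two opinions carry weight $2/Z_N>2/3$ in $P^+$. Hence

$$
P^+(\tilde x)-x^*\ge\tfrac23\cdot2\Delta-\tfrac13\cdot3\Delta>0,
$$

and likewise $P^-(\tilde x)<x^*$. The claim follows from (9) and Proposition 3.1. ∎

For independent uniform opinions on $[-1,1]$, as simulated in [4], $\Delta\to0$ and the extreme opinions tend to $\pm1$ in probability. So for any $\phi$, each fixed target in $(-1,1)$ is attainable with probability tending to one as $N\to\infty$. The speed required may depend on $N$ and on the sample.

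## 4 Conclusion

For linear interactions and fast rewiring, the reach of a controller restricted to mutual ties is set by the few most extreme opinions. In a large population, a lone individual can move the consensus just under 40% of the way to their own view. A pair can move it about 74% of the way and a triple about 92%.

Several questions remain. We have no closed form for $\Psi_4$, and have not decided when the endpoints in Theorem 3.1 are attained. For non-constant $\phi$ our upper bound is informative only at small diameters. Ties beyond the confidence bound add inertia without transmitting opinions, so bounded confidence may allow targets that linear interactions forbid. Finally, the spokesperson strategy uses nested time scales, and it would be interesting to know how much of the Poisson interval survives at a fixed speed as $N$ grows.

## Appendix A: Proofs

The function $g(v)=v/(1+v)$ is concave. On $[0,1]$ it satisfies

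$$
g(v)\le\tfrac12,\qquad g(v)\le v,\qquad g(v)\le\tfrac14(1+v).\tag{A1}
$$

**Lemma A.1.** *For sorted $x\in\mathbb R^4$, $\Psi_4(x)\le(x_1-x_2)/12$.*

*Proof.* We apply Lemma 3.1(c) to the compact convex set

$$
Q=\Big\{q\in\mathbb R^4:\ \sum_iq_i=16,\quad 1\le q_i\le\tfrac{13}2,\quad q_i^2+q_j^2\le72\ \ (i\ne j)\Big\}.
$$

In $Q$, any two entries sum to at most $12$ and any three to at most $15$. Summation by parts gives

$$
\max_{q\in Q}q\cdot x\le6x_1+6x_2+3x_3+x_4+\tfrac12(x_1-x_2).
$$

Since $16=6Z_4$, it remains only to verify the hypothesis of Lemma 3.1(c).

The point $(4,4,4,4)$ satisfies all the inequalities strictly, so the Karush–Kuhn–Tucker conditions hold at a maximiser $q$. Thus $x$ is a multiple of $\mathbf 1$ plus a non-negative combination of outward normals $z$ to the constraints active at $q$. As $A(w)\mathbf 1=0$, it suffices to prove $q\cdot A(w)z\le0$ for each such $z$. Up to relabelling there are three cases.

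**Case 1:** $q_4=1$ and $z=-e_4$. The other entries sum to $15$, so each is at least $3$. With $W=k_4-1$ we have $k_i\le3+W$ for $i\le3$. Hence

$$
q\cdot A(w)e_4=\sum_{i\le3}\frac{q_iw_{i4}}{k_i}-g(W)\ge\frac{3W}{3+W}-\frac W{1+W}\ge0.
$$

**Case 2:** $q_1=13/2$ and $z=e_1$. The other entries lie in $[1,11/2]$ and sum to $19/2$. If $a\ge b\ge c$ are the weights of the three ties at individual $1$, then

$$
q\cdot A(w)e_1\le\tfrac{11}2g(a)+3g(b)+g(c)-\tfrac{13}2g(a+b+c).
$$

Multiplied by $1+a+b+c$, the right-hand side equals

$$
\tfrac{11}2g(a)(b+c)+3g(b)(a+c)+g(c)(a+b)-\big(a+\tfrac72b+\tfrac{11}2c\big).
$$

By (A1) and $a,b\le1$, the first three terms are respectively at most

$$
\tfrac{11}4(b+c),\qquad \tfrac34(a+b)+\tfrac32c,\qquad \tfrac14(a+c)+c.
$$

These sum to $a+\frac72b+\frac{11}2c$, as required.

**Case 3:** $q_1^2+q_2^2=72$ and $z=(q_1,q_2,0,0)$. Assume $q_1\ge q_2$ and $q_3\ge q_4$, and put

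$$
d=q_1-q_2,\qquad \mu=\tfrac12(q_1+q_2),\qquad \delta=6-\mu\ge0.
$$

From $q_1\le6.5$ we get $q_2\ge5.4$, so $d\le1.1$. The identity $d^2=4\delta(6+\mu)$ then gives $\delta\le0.05$ and $8\mu\delta\le d^2$.

Let $c=w_{12}$. For $i=1,2$ define

$$
W_i=w_{i3}+w_{i4},\qquad \theta_i=\frac{W_i}{2+W_i}\le\frac12,\qquad m_i=\frac{q_i+c\,q_{3-i}}{1+c}.
$$

For $i=1,2$ we have $(A(w)z)_i=m_i-q_i-m_iW_i/(1+c+W_i)$. For $j=3,4$ we have $(A(w)z)_j\le q_1g(w_{1j})+q_2g(w_{2j})$. Therefore

$$
q\cdot A(w)z\le-g(c)\,d^2+q_1E_1+q_2E_2,\tag{A2}
$$

where

$$
E_i=q_3\,g(w_{i3})+q_4\,g(w_{i4})-\frac{m_iW_i}{1+c+W_i}.
$$

Since $q_3+q_4=4+2\delta$ and $q_4\ge1$, we have $q_3\le3+2\delta$ and $q_4\le3$. By concavity, $g(w_{i3})+g(w_{i4})\le2\theta_i$. The first two terms of $E_i$ thus total at most $6\theta_i+2\delta g(w_{i3})$.

For the last term, note that

$$
m_i\ge\mu-\frac d2(1-c),\qquad \mu\,\frac{1+c+W_i}{2+W_i}\le\mu-\frac\mu4(1-c).
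$$

As $\mu/4-d/2\ge0.9$, it follows that

$$
m_i\ge\frac{1+c+W_i}{2+W_i}\big(\mu+0.9(1-c)\big).
$$

Combining these estimates,

$$
E_i\le\theta_i\big(\delta-0.9(1-c)\big)+2\delta\,g(w_{i3}).
$$

If $c\le3/5$, we use $g(w_{i3})\le2\theta_i$ to get $E_i\le\theta_i(5\delta-0.36)\le0$. If $c\ge3/5$, we use $g(w_{i3})\le1/2$ to get $E_i\le3\delta/2$, so that

$$
q_1E_1+q_2E_2\le3\mu\delta\le\tfrac38d^2\le g(c)\,d^2.
$$

In both situations (A2) is non-positive. ∎

**Lemma A.2.** *$\Psi_3(e_1)=1/14<\Psi_4(e_1)$.*

*Proof.* The fixed network $w_{12}=w_{13}=1$, $w_{23}=0$ conserves $3y_1+2y_2+2y_3$ and leads to consensus. Hence

$$
U_3(y)\ge(3y_1+2y_2+2y_3)/7.\tag{A3}
$$

For the matching bound at $e_1$, consider $q=\frac{35}3\Phi^{\mathsf T}\mathbf 1$. As factors are appended to the right of $\Phi$, this vector evolves by $\dot q=A(w)^{\mathsf T}q$ from $\frac{35}3\mathbf 1$. Its entries sum to $35$, and each is at least $7$ because $U_3(1,1,0)=4/5$ by Theorem 3.2(a). Let $a\ge b$ be the weights of the ties at individual $1$. Whenever $q_1\ge15$,

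$$
\dot q_1\le13g(a)+7g(b)-15g(a+b).
$$

Multiplied by $1+a+b$, the right-hand side is, by (A1),

$$
13g(a)b+7g(b)a-2a-8b\le\tfrac74ab-\tfrac14a-\tfrac32b\le0.
$$

So $q_1$ never exceeds $15$. Thus $U_3(e_1)=3/7$ and $\Psi_3(e_1)=1/14$.

For four individuals, use only the ties $w_{12}=w_{13}=1$ and $w_{14}=1/2$. Then $y(t)=e^{tA(w)}e_1$ is sorted for small $t$, and $\dot y(0)=(-\frac57,\frac12,\frac12,\frac13)$. By (7) and (A3),

$$
16\,U_4(e_1)\ge16\,U_4(y(t))\ge\tfrac{15}7(3y_1+2y_2+2y_3)+y_4=\tfrac{45}7+\tfrac4{147}\,t+O(t^2).
$$

Hence $\Psi_4(e_1)>\frac{45}{42}-1=\frac1{14}$. ∎
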